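# Sequential Assignment with Capacity Constrained Verification and No Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal assigns $k$ identical objects to $n$ sequentially arriving agents whose private valuations are i.i.d., atomless and of full support on $[0,1]$. She can verify at most $m$ agents, at no direct cost, and only she sees what a check reveals. She cannot commit. When checks and assignments are public and public randomisation is available, we determine her best equilibrium payoff up to $o(n)$, as an explicit minimum over two prices. Let $k/n\to\kappa\in(0,1)$ and $m/n\to\lambda>0$. If $\lambda\le\kappa$, and even if $\lambda$ is somewhat larger than $\kappa$, this payoff falls short of the commitment payoff of Taori (2026) by an amount linear in $n$. If assignments stay public but checks are concealed, an equilibrium attains that commitment payoff exactly for all large $n$. If agents see only how many objects remain and $\lambda<\kappa$, the loss is linear again.

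## 1 Introduction

We ask what a limited stock of verification checks is worth to a principal who cannot commit to how she will use it. The setting is that of Taori (2026). Impatient agents arrive one at a time, each wanting one of $k$ identical objects. There are no transfers, and at most $m$ agents can be verified. Taori finds the optimal mechanism under commitment when the remaining stocks are public. That paper leaves open what happens if the principal is not committed to disclosing whether she still has a check. We remove commitment altogether and compare disclosure rules.

To see the difficulty, take a firm with one position, one check and many applicants whose quality is uniform on $[0,1]$. With commitment it announces a high standard, checks the first applicant who claims to meet it, and earns almost $1$. Without commitment, suppose the check reveals quality $0.6$. Everyone knows that the check is gone, so a rejection leaves the firm with a random applicant worth $0.5$. It therefore hires the liar, and applicants foresee this. Our upper bound shows that no equilibrium pays more than $3/4$.

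The principal faces two temptations. Before a check, she would like to trust an honest applicant and keep the check. After it, she would like to forgive a small lie. In a large market, later agents can punish the first deviation because they see it. They cannot see the second, so it can be deterred only by lowering her continuation payoff after every verified hire.

Our main result determines the cost of this friction. With public checks, private findings and public randomisation, the best equilibrium payoff is given by an explicit formula up to $o(n)$. In markets where $k$ and $m$ grow in proportion to $n$, the loss is of first order even when there is one check per position. With uniform types and $n/2$ positions, for example, commitment attains the first best with $n/2$ checks. Without commitment, approaching it requires asymptotically $9n/16$ checks.

We then show that the right amount of concealment removes the loss in such markets. If hires are published and checks are not, later agents keep believing that a check is available. The principal then loses nothing by using a check or by rejecting a liar, and for large $n$ she earns Taori's payoff exactly. If checks are scarcer than positions, concealing the dates of hires as well brings a linear loss back.

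## 2 Literature Review

The full-information problem is due to Derman, Lieberman and Ross (1972). Ben-Porath, Dekel and Lipman (2014) study allocation with costly verification, and Epitropou and Vohra (2019) add sequential arrivals. Erlanson and Kleiner (2024) replace the cost by a capacity, and Taori (2026) combines the capacity with sequential arrivals. All four verification papers assume commitment.

Commitment has no value in several models of evidence (Glazer and Rubinstein, 2004; Hart, Kremer and Perry, 2017; Ben-Porath, Dekel and Lipman, 2019). It usually does matter when audits are costly (Khalil, 1997). Von Stengel (2016) studies inspection games with a fixed stock of inspections. The closest paper without commitment is Külpmann (2026). It has two periods, binary types, one check and exogenous fines, and shows that the option of saving the check weakens enforcement. In our model there are many objects and checks, and the only sanction is a rejection that must itself be optimal.

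We borrow several methods. The recursion on continuation payoffs comes from Abreu, Pearce and Stacchetti (1990). Our one-period bound is a score in the sense of Fudenberg and Levine (1994), who show that imperfect monitoring can hold a long-run player below her commitment payoff. Punishing with a worse equilibrium in a finite game follows Benoît and Krishna (1985). Because our stocks run down, no single score determines the answer. It takes the form of Hopf's (1965) formula for a Hamilton–Jacobi equation, and we derive it directly with an exponential-weights potential (see Cesa-Bianchi and Lugosi, 2006).

Section 3 sets out the model. Section 4 proves the main result, and Section 5 draws out its consequences. Section 6 treats concealment and Section 7 concludes.

## 3 Model

There are $n$ agents, $k\le n$ positions and $m\le n$ checks. Types $T_1,\dots,T_n$ are independent copies of a variable $T$ with mean $\mu$, whose c.d.f. $F$ is atomless with full support on $[0,1]$. The principal earns the sum of the types she hires. Each agent knows his type and maximises his probability of being hired.

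Period $i$ begins with a public lottery, uniform on $[0,1]$. Agent $i$ observes a *record* and sends a costless message $y\in[0,1]$. If a check remains, the principal may use it to learn $T_i$. She then rejects the agent or, if a position remains, hires him. Later agents see neither the message nor the finding. We compare three records.

- The **full record** lists the lotteries so far, who was checked and who was hired.
- The **hiring record** lists the lotteries so far and who was hired.
- The **vacancy record** gives only the date, the current lottery and the number of positions left.

An *equilibrium* is a perfect Bayesian equilibrium in measurable, possibly mixed, strategies. The principal acts optimally after each of her histories, including after any finding. Each type of each agent acts optimally at every record. His belief about the principal's history does not depend on his type and follows Bayes' rule on the path.

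A *state* $s=(r,k,m)$ lists the remaining agents, positions and checks. We use three benchmarks.

*Full information.* Let $W(r,k)$ be the optimal payoff when each type is seen on arrival, and put
$$\psi(x)=\int_{1-x}^1F^{-1}(z)\,dz=\min_{\pi\in[0,1]}\{x\pi+\mathbb E(T-\pi)^+\}.$$
For $k\le r$,
$$r\psi(k/r)-\sqrt r\le W(r,k)\le r\psi(k/r).\tag{1}$$
The upper bound follows from $t\le\pi+(t-\pi)^+$. For the lower bound, hire types above $F^{-1}(1-k/r)$ while positions last. This forgoes at most $\mathbb E(\mathrm{Bin}(r,k/r)-k)^+\le\sqrt r$.

*Commitment.* Let $V$ be the optimal payoff under commitment when the state is public. If $m\ge k$, checking every hire gives $V=W$. Taori (2026, Theorem 2 and its proof) shows that $V(r,k,m)=\mu+V(r-1,k-1,m)$ for $m<k\le r$. Hence
$$V(r,k,m)=(k-m)\mu+W(r-k+m,m)\qquad(m\le k\le r).\tag{2}$$
We use nothing about $V$ beyond these formulas.

*No communication.* Let $B(s)$ be the optimal payoff when messages are ignored but checks can still be used. It is nondecreasing in each coordinate. It is the payoff of a *babbling* equilibrium, in which all types send the same message.

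## 4 Best Equilibrium

In this section and the next, agents see the full record. Let $\mathcal U(s)$ be the set of the principal's equilibrium payoffs from state $s$, and let $U(s)=\sup\mathcal U(s)$.

**Definition 1.** Given a price $\pi$ for a position and a price $c$ for a check, let
$$h(\theta,c)=\int_\theta^1(t-\theta-c)\,dF(t),\qquad H(\pi,c)=\max\Big\{\mu-\pi,\ \max_{\theta\in[\pi,1]}h(\theta,c)\Big\},$$
and
$$\Phi(r,k,m)=\min_{(\pi,c)\in[0,1]^2}\{k\pi+mc+rH(\pi,c)\}.$$

The function $H$ is continuous, nonincreasing in each price, and takes values in $[0,\mu]$. Our main theorem says that $\Phi$ is the value of the problem without commitment.

**Theorem 1.** *Under the full record:*

1. *$U(n,k,m)\le\Phi(n,k,m)$ for all $n,k,m$. This remains true if past messages are added to the record.*
2. *For fixed $F$, $\ \max_{0\le k,m\le n}\,[\Phi(n,k,m)-U(n,k,m)]=o(n)$.*

The idea is as follows. An unchecked hire yields $\mu-\pi$ net of prices. To apply a standard $\theta$ after a check, the principal must be indifferent about hiring type $\theta$ once the check is sunk. Each checked hire therefore costs her $\theta+c$, which gives $h(\theta,c)$. This yields an upper bound at every pair of prices.

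The converse is harder. The function $H$ need not be convex, so Lagrangian duality does not apply. We instead take prices from the gradient of a smoothed version of $\Phi$. We also need equilibria bad enough to serve as punishments. The Appendix shows that, wherever punishments are needed, some equilibrium beats babbling by a sufficient margin.

**Proof of part 1.** Fix an equilibrium and prices $(\pi,c)$, and write $H=H(\pi,c)$. Types are independent and agents condition only on their types and the record. The principal's continuation value therefore depends only on the record. We show by induction on $r$ that it is at most $k\pi+mc+rH$ in state $(r,k,m)$. This is clear if $r=0$ or $k=0$.

Otherwise fix the record, including the current lottery, and put $L=k\pi+mc+(r-1)H$. After message $y$, let $p(y)$ be the probability of a check and $q(y)$ that of an unchecked hire. We compute both under the agent's belief about the principal's history. This does not affect her value, which is the same after each such history.

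After $y$ and a check, let $w_0(y)$ and $w_1(y)$ be her continuation values following rejection and hiring. They do not depend on the finding. She therefore hires above $\theta(y)=w_0(y)-w_1(y)$ and rejects below it. By induction, her continuation value is at most $L$ after any rejection and at most $L-\pi$ after an unchecked hire. Also $w_0(y)\le L-c$ and $w_1(y)\le L-c-\pi$, so
$$w_1(y)\le L-c-\max\{\pi,\theta(y)\}.$$
If $m=0$, then $p\equiv0$ and we set $\theta\equiv1$.

Let $P(t)$ be the equilibrium hiring probability of type $t$. Under each message the hiring probability is nondecreasing in $t$, so $P$ is nondecreasing. Optimality for type $0$ gives $\beta:=P(0)\ge q(y)$ for all $y$. When type $t$ sends an optimal message $y$, the principal's payoff minus $L$ is at most
$$q(y)(t-\pi)+(P(t)-q(y))\big(t-c-\max\{\pi,\theta(y)\}\big),$$
which is at most
$$\beta(t-\pi)+(P(t)-\beta)\big(t-c-\max\{\pi,\theta(y)\}\big).\tag{3}$$

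For $x\in[\beta,1)$ let $\theta_x=\inf\{t:P(t)>x\}$, with $\inf\emptyset=1$. Suppose $P(t)>x$ and type $t$ sends $y$. Every type above $\theta(y)$ can obtain $p(y)+q(y)\ge P(t)>x$, so $\theta_x\le\max\{0,\theta(y)\}$. The second term of (3) is thus at most
$$\int_\beta^1\mathbf 1\{P(t)>x\}\big(t-c-\max\{\pi,\theta_x\}\big)\,dx.$$
For each $x$, integrating over $t$ gives
$$\int_{\theta_x}^1\big(t-c-\max\{\pi,\theta_x\}\big)\,dF(t)\le h(\max\{\pi,\theta_x\},c)\le H,$$
since the integrand is negative for $t<\pi$. Her value is therefore at most $L+\beta(\mu-\pi)+(1-\beta)H\le L+H$. ∎

**Proof of part 2.** Because of the lottery, $\mathcal U(s)$ is an interval containing $B(s)$. A state with $r,k,m\ge1$ has four successors
$$s_{ab}=(r-1,k-a,m-b),\qquad a,b\in\{0,1\},$$
and the record shows which one is reached. If we choose a continuation payoff from each $\mathcal U(s_{ab})$, any equilibrium of the resulting one-period game has its payoff in $\mathcal U(s)$.

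*The potential.* Fix $\varepsilon>0$ and consider states with $0\le r,k,m\le n$. Put
$$\mathcal G=\{0,\tfrac1n,\dots,1\}^2,\qquad \eta=n^{-1/2},\qquad K=2+\eta^{-1}\log|\mathcal G|.$$
For $z=(\pi,c)$ let $\ell_z(s)=k\pi+mc+rH(z)$, and define
$$S(s)=-\frac1\eta\log\sum_{z\in\mathcal G}e^{-\eta\ell_z(s)},\qquad \Psi(s)=S(s)-\varepsilon n-2\eta r-K\sum_{j=1}^r\frac1j.$$
Rounding prices up to the grid raises $\ell_z$ by at most $2$. Hence
$$\Phi(s)-K\le S(s)\le\Phi(s)+2.\tag{4}$$
In particular $\Psi\ge\Phi-\varepsilon n-O(\sqrt n\log^2n)$, uniformly over states. It suffices to show that, for large $n$, every state has an equilibrium paying at least $\Psi(s)$.

We use induction on $r$. Babbling suffices if $\Psi(s)\le B(s)$, which covers $r=0$. Otherwise (4) gives $\Phi(s)-B(s)>\varepsilon n$. Lemma 1 in the Appendix then gives
$$\min\{k,\,r-k,\,m,\,r-m\}\ge\varepsilon n/2$$
for large $n$, and Lemma 3 gives $B(s)+3\in\mathcal U(s)$. We may therefore assume $\Psi(s)>B(s)+3$.

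*The prices.* The weights $\omega_z=e^{-\eta(\ell_z(s)-S(s))}$ sum to one. Let $\bar z=(\bar\pi,\bar c)=\sum\omega_zz$ and $\bar H=\sum\omega_zH(z)$. By (4) and the definition of $\Phi$,
$$\sum_z\omega_z\ell_z(s)=S(s)-\frac1\eta\sum_z\omega_z\log\omega_z\le\Phi(s)+K\le\ell_{\bar z}(s)+K.$$
The terms linear in the prices cancel, leaving
$$\bar H\le H(\bar z)+K/r.\tag{5}$$
This inequality takes the place of convexity.

Since $H(z)+a\pi+bc\in[0,3]$, Hoeffding's lemma gives
$$S(s_{ab})=S(s)-\frac1\eta\log\sum_z\omega_ze^{\eta(H(z)+a\pi+bc)}\ge S(s)-\bar H-a\bar\pi-b\bar c-2\eta.$$
Put $L=\Psi(s)-H(\bar z)$. Together with (5), this yields $\Psi(s_{ab})\ge L-a\bar\pi-b\bar c$. Moreover $L-2\ge B(s)\ge B(s_{ab})$. By induction,
$$[L-2,\ L-a\bar\pi-b\bar c]\subseteq\mathcal U(s_{ab}).\tag{6}$$

*The current period.* Suppose first that $H(\bar z)=\max\{\mu-\bar\pi,0\}$. Use the continuation payoffs $L-a\bar\pi-b\bar c$ and let the agent babble. Without checking, the principal can already earn $L+H(\bar z)=\Psi(s)$.

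Otherwise $H(\bar z)=h(\theta,\bar c)>0$ for some $\theta\in[\bar\pi,1)$. By (6), the following continuation payoffs are available.

| | reject | hire |
|---|---|---|
| no check | $L$ | $L-1$ |
| check | $L-\bar c$ | $L-\bar c-\theta$ |

Types $t\ge\theta$ send one message, "apply", and the others send a second, "withdraw". Unused messages are attributed to type $0$. The principal checks applicants and rejects everyone else unchecked. After any check she hires exactly when $t\ge\theta$, which is optimal by the table.

Without a check she gets at most $L$, and rejection gives exactly $L$. Checking a non-applicant gives $L-\bar c$. Checking an applicant gives $L+h(\theta,\bar c)/(1-F(\theta))>L$. Her strategy is thus optimal. Types below $\theta$ are rejected whatever they say, and the others are hired. This is an equilibrium, and it pays $L+h(\theta,\bar c)=\Psi(s)$. ∎

## 5 Properties of the Best Equilibrium Payoff

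Let $k/n\to\kappa\in(0,1)$ and $m/n\to\lambda\in(0,1]$. Theorem 1 gives $U/n\to\varphi(\kappa,\lambda):=\Phi(1,\kappa,\lambda)$.

For $\lambda\ge\kappa$, the commitment payoff per agent tends to the first best $\psi(\kappa)$. For $\lambda\le\kappa$, define
$$\rho=\frac{1-\kappa}{1-\kappa+\lambda},\qquad\tau=F^{-1}(\rho),\qquad c^*=\mathbb E(\tau-T)^+,\qquad\pi^*=\tau-c^*.\tag{7}$$
Both prices are positive, and $\mu-\pi^*=\mathbb E(T-\tau)^+>0$. By (1) and (2), $V/n$ tends to
$$v(\kappa,\lambda)=(\kappa-\lambda)\mu+(1-\kappa+\lambda)\psi(1-\rho)=\kappa\pi^*+\lambda c^*+\mu-\pi^*.\tag{8}$$
Finally, for $\pi\in[0,\mu]$ let
$$\gamma(\pi)=\sup_{\theta\in[\pi,1)}\frac{\mathbb E(T-\theta)^+-(\mu-\pi)}{1-F(\theta)}\in[0,1].$$

**Theorem 2.** *Let $0<\kappa<1$.*

1. *If $\lambda\le\kappa$, then*
$$\varphi(\kappa,\lambda)=\mu-\max_{\pi\in[0,\mu]}\{(1-\kappa)\pi-\lambda\gamma(\pi)\}.$$
*If $\mathbb E[T-\theta\mid T>\theta]$ is nonincreasing in $\theta$, then $\gamma(\pi)=\mathbb E(\pi-T)^+/(1-F(\pi))$.*

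2. *If $0<\lambda\le\kappa$, then $v(\kappa,\lambda)-\varphi(\kappa,\lambda)\ge\lambda(c^*-\gamma(\pi^*))>0$.*

3. *There is $\lambda^*\in(\kappa,1]$ such that $\varphi(\kappa,\lambda)=\psi(\kappa)$ if and only if $\lambda\ge\lambda^*$. For uniform types,*
$$\lambda^*=\begin{cases}2\kappa(1-\kappa),&\kappa\le1/3,\\(1+\kappa)^2/4,&\kappa\ge1/3.\end{cases}$$

Part 3 says that a few spare checks are not enough. Rejecting a liar uses up a spare check, whereas hiring him leaves the excess of checks over positions unchanged. If the last spare check is valuable, the principal is lenient when she has only one. That makes the second one valuable, and so on. The effect spreads over a number of checks proportional to $n$.

**Proof.** For $\pi\le\mu$, we have $H(\pi,c)=\mu-\pi$ exactly when $c\ge\gamma(\pi)$.

*Part 1.* It suffices to show that prices of the form $(\pi',\gamma(\pi'))$ do at least as well as any others. Given $(\pi,c)$, put $\pi'=\mu-H(\pi,c)\in[0,\min\{\pi,\mu\}]$ and $c'=c+\pi-\pi'$. For $\theta\ge\pi$ we have $h(\theta,c')\le h(\theta,c)\le H(\pi,c)$. For $\theta\in[\pi',\pi]$ we have $\theta+c'\ge\pi+c$, so
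$$h(\theta,c')\le\int_\theta^1(t-\pi-c)\,dF(t)\le h(\pi,c)\le H(\pi,c).$$
Hence $\gamma(\pi')\le c'$. Moving to $(\pi',\gamma(\pi'))$ leaves $H$ unchanged and lowers $\kappa\pi+\lambda c$ by at least $(\kappa-\lambda)(\pi-\pi')\ge0$.

The ratio defining $\gamma$ equals $\mathbb E[T-\theta\mid T>\theta]-(\mu-\pi)/(1-F(\theta))$. Under the stated condition it is largest at $\theta=\pi$, which gives the formula.

*Part 2.* For every $\theta\in[\pi^*,1]$,
$$h(\theta,c^*)=\int_\theta^1(t-\tau)\,dF(t)-(\theta-\pi^*)(1-F(\theta))<\mu-\pi^*.$$
Indeed, the integral attains its maximum $\mu-\pi^*$ only at $\theta=\tau$, where the subtracted term is positive. By compactness the inequality survives a small reduction in $c^*$, so $\gamma(\pi^*)<c^*$. Evaluate the objective at $(\pi^*,\gamma(\pi^*))$ and compare with (8).

*Part 3.* The function $\varphi(\kappa,\cdot)$ is continuous and nondecreasing. Taking $c=0$ shows that it is at most $\psi(\kappa)$. It equals $\psi(\kappa)$ at $\lambda=1$, because $\Phi(n,k,n)\ge B(n,k,n)=W(n,k)$. By part 2 it is smaller at $\lambda=\kappa$. This gives $\lambda^*\in(\kappa,1]$.

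For uniform types, $h(\theta,c)=(1-\theta)^2/2-c(1-\theta)$ is convex in $\theta$, so $H=\max\{0,\tfrac12-\pi,h(\pi,c)\}$. For fixed $\pi$, the objective is minimised either at $c=0$ or at the kink of $H(\pi,\cdot)$. The kink is at $c=\pi^2/(2(1-\pi))$ if $\pi\le\frac12$, and at $c=(1-\pi)/2$ if $\pi\ge\frac12$. Along the second branch the objective is affine in $\pi$ and equals $\kappa\ge\psi(\kappa)$ at $\pi=1$. So only the first branch matters.

Write $\delta=1-\kappa$, so that $\psi(\kappa)=(1-\delta^2)/2$. Then $\varphi=\psi(\kappa)$ if and only if
$$\frac{\lambda\pi^2}{2(1-\pi)}\ge\delta\pi-\frac{\delta^2}2\qquad\text{for all }\pi\in(0,\tfrac12].$$
With $x=1/\pi$, this reads $\lambda\ge(x-1)(2\delta-\delta^2x)$ for all $x\ge2$. The right side is maximised at $x=\max\{2,\frac12+\frac1\delta\}$, which gives $\lambda^*$. ∎

For uniform types with $\kappa=1/2$ and $\lambda=1/4$, random hiring pays $1/4$ per agent and commitment pays $1/3$ in the limit, while $\varphi=5/16$. A quarter of the gain from verification is lost.

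Nearly all of it can be lost. If $F(t)=1-(1-t)^j$, then $\varphi-\kappa\mu\le\lambda\gamma(\mu)=\lambda(1-\mu)/(j+1)$, whereas $v-\kappa\mu\sim\lambda(1-\mu)$ as $\lambda\to0$.

## 6 Concealed Verification

For $1\le m<k<n$, define $\rho,\tau,c^*,\pi^*$ by (7) with $\kappa=k/n$ and $\lambda=m/n$. Put
$$\sigma=\min\{\mu-\pi^*,\ c^*-\mathbb E(\pi^*-T)^+\}.$$
This is positive because $\pi^*<\min\{\mu,\tau\}$.

**Theorem 3.** *Let $1\le k<n$ and $m\ge1$. Under the hiring record, some equilibrium pays exactly $V(n,k,m)$ if either $m\ge k$, or $m<k$ and $(n-k)\sigma\ge1+\sqrt n$. Under each of the three records, no equilibrium pays more than $V(n,k,m)+\sqrt n$.*

The condition holds for all large $n$ when $k/n\to\kappa\in(0,1)$ and $m/n\to\lambda>0$.

Under commitment, the timing of unverified hires is irrelevant. Here we use that freedom to put them all first, where any departure shows in the hiring record. From then on the principal obtains her full-information payoff, so she has nothing to gain by deviating.

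**Proof.** *The upper bound.* If $m\ge k$, then $V=W$ and there is nothing to prove. Let $m<k$ and put $\bar V=k\pi^*+mc^*+n\mathbb E(T-\tau)^+$. By (1), (2) and (8), $V\le\bar V\le V+\sqrt n$.

Let $X_i$ and $C_i$ indicate that agent $i$ is hired and that he is checked. Under any strategies, the shortfall $\Delta$ of the principal's payoff from $\bar V$ is
$$\Delta=\pi^*\mathbb E\Big[k-\sum_iX_i\Big]+c^*\mathbb E\Big[m-\sum_iC_i\Big]+\sum_i\mathbb E\big[(T_i-\tau)^+-(T_i-\pi^*)X_i+c^*C_i\big].\tag{9}$$

Let $Q_i$ indicate an unchecked hire and $R_i$ a checked rejection, so that $C_i=X_i-Q_i+R_i$. Let $\beta_i$ be the probability that $Q_i=1$ given agent $i$'s record. Let $P_i$ be the probability that $X_i=1$ given his record and type. In equilibrium $P_i\ge\beta_i$ almost surely, because he can imitate a type drawn at random from $F$.

Put $P_i^*=1$ if $T_i\ge\tau$ and $P_i^*=\beta_i$ otherwise. His type is independent of his record, so $c^*\mathbb EQ_i=\mathbb E[(\tau-T_i)^+\beta_i]$. The $i$th summand in (9) therefore equals
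$$\mathbb E\big[(T_i-\tau)^+(1-P_i)+(\tau-T_i)^+(P_i-\beta_i)+c^*R_i\big].$$
Thus every equilibrium satisfies
$$\Delta\ge\pi^*\mathbb E\Big[k-\sum_iX_i\Big]+\sum_i\mathbb E\big[\,|T_i-\tau|\,|P_i-P_i^*|+c^*R_i\big]\ge0.\tag{10}$$

*The punishment.* Still with $m<k$, apply (9), at the same prices, to a policy that ignores messages in state $(n-i,k-i,m)$, where $1\le i\le k-m$. Conditional on the past, an unchecked hire contributes $0$ to the last sum and an unchecked rejection contributes $\mu-\pi^*$. A check contributes at least
$$\mu-\pi^*-\mathbb E(T-\pi^*)^++c^*=c^*-\mathbb E(\pi^*-T)^+.$$
At least $n-k$ agents are not hired, so the shortfall is at least $(n-k)\sigma$. In this state $V$ and $\bar V$ are both lower by $i\mu$ than at the start. The hypothesis therefore gives
$$B(n-i,k-i+1,m)\le1+B(n-i,k-i,m)\le V(n-i,k-i,m).\tag{11}$$

*The equilibrium.* In the first phase, the first $(k-m)^+$ agents babble and are hired unchecked. If one of them is rejected, all later agents babble and the principal responds optimally.

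Otherwise a second phase begins. With $r$ agents and $k'\ge1$ positions left, the agent applies if his type is at least $x=W(r-1,k')-W(r-1,k'-1)$, and withdraws otherwise. Unused messages are attributed to type $0$. The principal rejects non-applicants unchecked. She checks an applicant if she has a check, and hires him unchecked if she has none. After any check she hires exactly when the type is at least $x$.

Second-phase agents believe that only second-phase hires have been checked, which is correct on the path. They conclude that a check remains whenever a position does. Their messages are then optimal.

In the second phase the principal's continuation payoff is $W(r,k')$ whatever her true stock of checks. Her strategy makes the full-information optimal decision for every type, including after an unexpected finding. It is therefore sequentially optimal.

In the first phase, hiring agent $i$ yields at least $V(n-i,k-i,m)$, again whatever her stock. Rejecting him yields at most $B(n-i,k-i+1,m)$. By (11), hiring is optimal for every type, so a check gains her nothing. ∎

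The equilibrium survives voluntary disclosure. Suppose the principal may show an arriving agent proof that at least $j$ checks remain, for a $j$ of her choice. Let her never do so. Whether or not he sees such a proof, a second-phase agent can keep believing that a check remains, and the argument is unchanged. So in these large markets, with hires public and $\lambda\le\kappa$, a commitment to disclose her checks lowers her best equilibrium payoff by an amount linear in $n$.

We now show that the dates of hires cannot be concealed as well.

**Theorem 4.** *Let $0<\lambda<\kappa<1$. There is $\varepsilon>0$ such that, if $k/n\to\kappa$ and $m/n\to\lambda$, then for all large $n$ every equilibrium under the vacancy record pays at most $V(n,k,m)-\varepsilon n$.*

In a nearly optimal equilibrium, checks rarely lead to a rejection. The principal could then save all her checks and spend them on one block of agents, making the expected number of hires there but choosing them better. Agents outside the block would not notice.

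**Proof.** Otherwise there is a sequence of equilibria with $k/n\to\kappa$, $m/n\to\lambda$ and $\Delta=o(n)$. By (10),
$$\mathbb E\Big[k-\sum_iX_i\Big]=o(n),\qquad\sum_i\mathbb ER_i=o(n),\qquad\sum_i\mathbb E|P_i-P_i^*|=o(n).\tag{12}$$
For the last claim, bound the sum by $\Delta/\xi+n\Pr(|T-\tau|\le\xi)$ and take $\xi>0$ small.

Fix an integer $b>1/\lambda$ and let $\nu=\lfloor n/b\rfloor$, so that $\nu\le m$ for large $n$. A *block* $J$ is a set of $\nu$ consecutive agents. Let $D_J$ be the number rejected in $J$, and $Y_J$ the sum of their types. Put $e=\mathbb E[T\mid T<\tau]$. We have $\mathbb E[(T_i-e)(1-P_i^*)]=0$, and by (12) the expected number of rejected types above $\tau$ is $o(n)$. Hence, uniformly in $J$,
$$\mathbb EY_J=e\,\mathbb ED_J+o(n),\qquad\mathbb E(D_J-\rho\nu)^+=o(n).\tag{13}$$

*The deviation.* Fix $J$. The principal privately runs a copy of equilibrium play.

- Outside $J$, she feeds the copy the real lottery and message. She also gives it a fictitious type $T_i'$, drawn from the posterior given the record and message. She uses no real check and hires when the copy does.
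- On reaching $J$, she runs the copy through the whole block with fictitious agents and lotteries, obtaining $D_J$. She then checks every real agent in $J$ and hires exactly $\nu-D_J$ of them by an optimal full-information policy.

Outside $J$, the real number of vacancies always equals that of the copy. Real agents there behave as the copy expects, so the copy has the equilibrium distribution.

For $i\notin J$, condition on the copy's past, the lottery and the message. Then $T_i$ and $T_i'$ have the same law and are independent of the copy's $(Q_i,C_i)$. Since $X_i=Q_i+C_i-R_i$, her loss on agent $i$ is
$$\mathbb E[(T_i'-T_i)X_i]=\mathbb E[(T_i-T_i')R_i]\le\mathbb ER_i.$$
Her total loss outside $J$ is thus $o(n)$.

Inside $J$ the equilibrium pays $\nu\mu-\mathbb EY_J$. By (1), the deviation pays at least $\nu\,\mathbb E\psi(1-D_J/\nu)-\sqrt\nu$. Define
$$g(x)=ex-\int_0^xF^{-1}(z)\,dz.$$
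The deviation is unprofitable, so (13) gives $\mathbb Eg(D_J/\nu)\le o(1)$. The function $g$ is strictly concave and $1$-Lipschitz, and it vanishes at $0$ and $\rho$. Thus $g(x)^+\le g(x)+(x-\rho)^+$, and (13) gives
$$\mathbb E\big[g(D_J/\nu)^+\big]=o(1)\quad\text{uniformly in }J.\tag{14}$$

*The contradiction.* By (12), with probability tending to one the total number of rejections is $(1-\kappa)n+o(n)$. On this event, the average of $D_J/\nu$ over $b$ disjoint blocks is $1-\kappa+o(1)$. Shifting a block by one agent changes $D_J$ by at most one, so some block has $D_J/\nu=1-\kappa+o(1)$.

Since $\lambda<\kappa$, we have $0<1-\kappa<\lim\rho$. Choose $\xi>0$ with $I=[1-\kappa-2\xi,\,1-\kappa+2\xi]\subset(0,\lim\rho)$. Shifting again shows that at least $\xi\nu$ blocks have $D_J/\nu\in I$. For large $n$, $g$ is bounded below on $I$ by a positive constant. The average of the left side of (14) over all blocks is therefore bounded away from zero, a contradiction. ∎

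The four theorems together rank the disclosure rules.

**Corollary 1.** *Let $k/n\to\kappa$ and $m/n\to\lambda$ with $0<\lambda<\kappa<1$. For large $n$, the best equilibrium payoff lies in $[V,V+\sqrt n]$ under the hiring record. It is $V-\Theta(n)$ under the full record and under the vacancy record.*

## 7 Conclusion

When findings are private, a public stock of checks is worth less than the commitment analysis suggests, and Theorem 1 says by how much in large markets. Publishing hires while concealing checks recovers the difference.

The equilibrium that recovers it leaves the principal indifferent about checking, so it relies on checks having no direct cost. We have not treated public findings, nor determined the exact loss under the vacancy record.

## 8 Appendix

For $s=(r,k,m)$, let $d(s)=\min\{k,\,r-k,\,m,\,r-m\}$. Passing to a successor lowers $d$ by at most one.

**Lemma 1.** $\Phi(s)-B(s)\le d(s)^++\sqrt r$.

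**Proof.** The prices $(0,0)$ give $\Phi\le r\mu$, which equals $B$ if $k\ge r$. Suppose $k<r$, so that $B\ge k\mu$. The prices $(1,0)$, $(0,0)$ and $(\mu,1)$ bound $\Phi-B$ by $k$, $r-k$ and $m$ respectively.

The prices $(\pi,0)$ give $\Phi\le r\psi(k/r)\le W(r,k)+\sqrt r$. Checking everyone and following the full-information policy while checks last gives $B\ge W(r,k)-(r-m)^+$. ∎

**Lemma 2.** *Without communication, it is optimal to check the current agent whenever $r,k,m\ge1$. Moreover, for each $\alpha>0$ there is $\xi\in(0,1)$ such that, for all large $n$,*
$$B(r,k,m)-B(r,k,m-1)\ge\xi\qquad\text{whenever }r\le n\text{ and }d(r,k,m)\ge\alpha n.$$

**Proof.** We may assume that a policy uses exactly $j=\min\{m,r\}$ checks, since findings can be ignored. Successive findings are independent draws from $F$. An unchecked hire is worth $\mu$ and reveals nothing. Any policy can therefore be replicated by checking the first $j$ agents and postponing all unchecked hires. This proves the first claim.

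It also shows that $B(r,k,m)=A(j,r-j,k)$, where $A(j,u,0)=0$, $A(0,u,k)=\mu\min\{k,u\}$, and
$$A(j,u,k)=\mathbb E\max\{T+A(j-1,u,k-1),\ A(j-1,u,k)\}.$$
For each value of $T$, the maximum is a supremal convolution of two concave sequences. By induction, $A$ is concave in $k$.

Now let $d\ge\alpha n$. Put $u=r-m$, $f(x)=A(m-1,u,x)$ and $\vartheta=f(k)-f(k-1)$. Then
$$B(r,k,m)=f(k)+\mathbb E(T-\vartheta)^+,\qquad B(r,k,m-1)=A(m-1,u+1,k).$$
Take the optimal threshold policy for $A(m-1,u+1,k)$. Let $Z$ be the number of positions left after its $m-1$ checks. Running this policy with one fewer unchecked agent gives
$$f(k)\ge B(r,k,m-1)-\Pr(Z>u).$$
Running it with one fewer position as well, and omitting its last hire, gives
$$f(k-1)\ge B(r,k,m-1)-\mu-\Pr(Z=0).$$
Hence
$$B(r,k,m-1)\le f(k)+(\mu-\vartheta)^++\min\{\Pr(Z>u),\Pr(Z=0)\}.$$

By concavity, the policy's thresholds are nonincreasing in the number of positions. Two runs whose stocks differ by one therefore never move further apart when they face the same types. So changing one type changes $Z$ by at most one, and the Efron–Stein inequality gives $\operatorname{Var}Z\le n/4$.

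One of the events $\{Z>u\}$ and $\{Z=0\}$ requires a deviation of at least $u/2$ from the mean. By Chebyshev's inequality, its probability is at most $n/u^2\le1/(\alpha^2n)$. It follows that
$$B(r,k,m)-B(r,k,m-1)\ge\min\{\mathbb E(T-\vartheta)^+,\ \mathbb E(\vartheta-T)^+\}-\frac1{\alpha^2n}.$$

Finally, $f$ is concave, with $f(0)=0$ and $f(r-1)=(r-1)\mu$. By (1), $f(x)\le(r-1)\psi(x/(r-1))$. Therefore
$$0<\frac{\mu-\psi(1-\alpha)}\alpha\le\frac{f(r-1)-f(k-1)}{r-k}\le\vartheta\le\frac{f(k)}k\le\frac{\psi(\alpha)}\alpha<1.$$
By full support, the minimum above is at least a positive constant depending only on $F$ and $\alpha$. ∎

**Lemma 3.** *Let $\alpha>0$. For all large $n$, under the full record, $B(s)+3\in\mathcal U(s)$ whenever $r\le n$ and $d(s)\ge\alpha n$.*

**Proof.** Take $\xi$ from Lemma 2 applied to $\alpha/2$, and put
$$\zeta=\xi\min_{x\in[0,1-\xi]}\big(F(x+\xi)-F(x)\big)>0.$$
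We show by induction on $j$ that $B(s)+j\zeta\in\mathcal U(s)$ whenever $d(s)\ge\alpha n/2+j$. Since $\mathcal U(s)$ is an interval containing $B(s)$, the case $j=\lceil3/\zeta\rceil$ proves the lemma. The case $j=0$ is babbling.

For $j\ge1$, write $B_{ab}=B(s_{ab})$. By induction we may use the continuation payoffs $B_{ab}+(j-1)\zeta$. The common constant does not affect incentives, so we omit it in the comparisons below. After a check, the principal hires above $\theta=B_{01}-B_{11}\in[0,1]$. Lemma 2 gives
$$B_{00}-B_{01}\ge\xi,\qquad B_{10}-B_{11}\ge\xi,\qquad \mu+B_{10}\le\mathbb E\max\{T+B_{11},B_{01}\}\le\mu+B_{01}.$$
Thus $x=B_{01}-B_{10}$ satisfies $0\le x$ and $x+\xi\le\theta$.

Let the types in $I=(x,x+\xi)$ withdraw and all others apply. Treat unused messages as withdrawals. For $t\in I$, a check leads to rejection and pays $B_{01}$, and
$$B_{01}\le t+B_{10}\le B_{00}.$$
So for these types, rejecting unchecked is the best action and checking is the worst. Checking is optimal against the whole population by Lemma 2. It therefore remains optimal once $I$ is removed.

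The principal accordingly checks applicants and rejects the rest. Types in $I$ are rejected after either message, and no other type gains by withdrawing. This equilibrium pays
$$B(s)+(j-1)\zeta+\Pr(T\in I)(B_{00}-B_{01})\ge B(s)+j\zeta,$$
which completes the induction. ∎
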